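# Population Inference from Epidemiologic Cohorts without Strong Exchangeability: Minimax Rates and the Value of Exact Survey Weights

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Matching a volunteer cohort to a reference survey on the unweighted propensity score (PS) can be inconsistent under a correct PS model, because it needs a strong exchangeability assumption (SEA). We determine what can be achieved when the logistic PS model is kept and the SEA is dropped. We consider independent i.i.d. samples of sizes $n_c\ge n_s$, with bounded weights, bounded outcomes and covariate densities bounded above and below on a cube. Let $a$ and $b$ be the Hölder smoothness, divided by the dimension, of the mean survey weight and the outcome regression. Put $s=a+b$, and let $\sigma^2$ bound the variance of the weights given the covariates. If the covariate density is sufficiently smooth, the minimax error for the population mean has order

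$$n_s^{-1/2}+\left(\frac{\sigma^2+n_s^{-2a}}{n_cn_s}\right)^{s/(2s+1)}.$$

Suppose that the weights are exact ($\sigma=0$), the samples have equal size and the density is as smooth as the weights. Then root-$n$ estimation is possible if and only if $2s(1+2a)\ge1$. The classical condition for missing data is $s\ge1/2$. For arbitrary bounded outcomes, the threshold therefore falls from $1/2$ to $(\sqrt5-1)/4$. A signed kernel weighting method attains these rates. No method that distributes the survey weights in nonnegative, covariate-determined shares can improve on the classical rate.

Keywords: Nonprobability cohorts, kernel weighting, exchangeability, minimax rate, higher-order influence functions.

# 1 INTRODUCTION

A volunteer cohort can be made to represent a population by passing to its members the weights of a reference probability survey. Subclassification (Lee and Valliant, 2009), sample matching (Rivers, 2007) and kernel weighting (KW) do this among units with similar propensity scores, fitted without the survey weights. Wang, Graubard, Katki and Li (2020) showed that these methods rely on the SEA, which a correct PS model does not imply. They avoided the SEA by moving to a different model, for the survey-weighted PS, and called for diagnostics of the SEA. Li (2024) studied further balancing scores.

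Their work leaves a basic question. Suppose that the unweighted PS model is correct and the SEA fails. How accurately can the population mean still be estimated?

The missing ingredient is the survey weight that each cohort member would have received. Elliott and Valliant (2017), Rafei, Flannagan and Elliott (2020) and Savitsky et al. (2022) predict it from a regression model. Without such a model, the natural benchmark is the theory of Robins et al. (2008, 2009, 2017) for a mean with missing outcomes. There the best rate is $n^{-1/2}+n^{-2s/(2s+1)}$ for a smooth covariate density, and root-$n$ estimation requires $s\ge1/2$. Later methods attain the root-$n$ rate under weaker conditions on the density, but they stay within this range of $s$ (Liu et al., 2017; Newey and Robins, 2018; Holzmann and Meister, 2024).

Survey weights have a feature that this theory does not use. When the variables that determine them are among the shared covariates, the survey reports the weight function *without noise*, though only at its own units. This holds, for example, in the simulations of Wang et al. (2020). We show that it changes both the minimax rate and the root-$n$ threshold. We also give the threshold without a parametric PS model, data-driven confidence intervals, and a limit on what any diagnostic of the SEA can detect.

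Our estimator has the second-order form of Robins et al. (2008). It uses undersmoothed pilots from separate folds, as in Newey and Robins (2018), and polynomial fits at the scale of the data spacing, as in Holzmann and Meister (2024). Subtracting an interpolant to reduce variance is an old device in numerical integration (Bakhvalov, 1959). The lower bounds use random-sign mixtures (Birgé and Massart, 1995; Robins et al., 2009). Those arguments need observation noise, and our main technical step replaces it by a random multiscale weight function. To our knowledge, the resulting rate and threshold are new.

# 2 BASIC SETTING

The covariates lie in $[0,1]^k$. The survey consists of $n_s$ i.i.d. pairs $(X_j,D_j)$, where $X_j$ has density $f$ and $D_j$ is the survey weight on any fixed scale. The cohort is independent of the survey and consists of $n_c\ge n_s$ i.i.d. pairs $(X_i',Y_i)$, where $X_i'$ has density $f_c$. This is the usual with-replacement approximation. Write

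$$d(x)=E(D\mid X=x),\qquad m(x)=E(Y\mid X'=x),\qquad r=f/f_c .$$

The population covariate density is proportional to $df$. We assume that selection is ignorable given the covariates, so the population mean is

$$\mu=\Psi\Big/\int df,\qquad \Psi=\int dmf. \tag{2.1}$$

The odds of the unweighted PS are $n_c/(n_sr)$, and the cohort participation rate is proportional to $1/(dr)$. In this notation, the SEA says that $d(X)$ and $m(X)$ are uncorrelated in the survey given $r(X)$. We do not assume it.

Fix $L\ge2$. For $t>0$, let $\mathcal H^t$ be the Hölder ball of order $kt$. Its members have derivatives up to order $\lceil kt\rceil-1$ bounded by $L$, and the highest of these are Hölder with exponent $kt-\lceil kt\rceil+1$ and constant $L$. Let $\mathcal H^0$ contain all measurable functions bounded by $L$.

**C1.** $L^{-1}\le f\le L$, $L^{-1}\le D\le L$, $|Y|\le1$, and $\operatorname{Var}(D\mid X)\le\sigma^2$, where $0\le\sigma\le1$.

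**C2.** $d\in\mathcal H^a$, $m\in\mathcal H^b$ and $f\in\mathcal H^g$, where $a,b,g\ge0$.

**C3.** $r(x)=\exp(\theta^Tz)$, where $z=(1,x^T)^T$ and $|\theta|\le L$.

Condition C3 is the logistic model for the unweighted PS. We also consider a nonparametric replacement.

**C3′.** $L^{-1}\le r\le L$ and $r\in\mathcal H^\lambda$, where $\lambda\ge0$.

We call the weights *exact* if $\sigma=0$. The case $b=0$ allows every bounded outcome. The case $g=a$ says, up to constants, that the population density is as smooth as $d$.

Let $R=\inf_{\hat\mu}\sup\{E(\hat\mu-\mu)^2\}^{1/2}$, where the supremum is over the stated model. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n_s$, $n_c$ or $\sigma$. Throughout, $n_s$ is sufficiently large.

# 3 THE COST OF DROPPING STRONG EXCHANGEABILITY

Define

$$s=a+b,\qquad \tau^2=\sigma^2+n_s^{-2a},\qquad \rho=\left(\frac{\tau^2}{n_cn_s}\right)^{s/(2s+1)},\qquad g_0=\frac{s(1-2b)}{1+2s}.$$

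**Theorem 1.** *Under C1–C3,*

$$n_s^{-1/2}+\rho\ \lesssim\ R\ \lesssim\ n_s^{-1/2}+\rho+n_s^{-a}n_c^{-b-g}. \tag{3.1}$$

*The lower bound holds even if $f$ and $f_c$ are known to lie in a one-parameter family. If $g\ge\min(g_0,1/4)$, then $R\asymp n_s^{-1/2}+\rho$. This covers the case $b=0$, $g\ge a$ (proof in Appendices A.3 and A.4).*

**Corollary 1.** *Assume C1–C3, $g\ge a$ and $s>0$. Then $R=O(n_s^{-1/2})$ if and only if*

$$n_c\gtrsim(\sigma^2+n_s^{-2a})\,n_s^{1/(2s)}. \tag{3.2}$$

*If $n_c=n_s$ and $\sigma=0$, this condition is $2s(1+2a)\ge1$. If also $b=0$, it is $a\ge(\sqrt5-1)/4$.*

For equal sample sizes and fixed $\sigma>0$, $\rho$ is the classical rate $n^{-2s/(2s+1)}$. For exact weights it is $n^{-2s(1+a)/(2s+1)}$. The gain therefore comes from exactness and not from C3 alone. Table 1 gives examples.

Table 1. Largest number of covariates that permits root-$n$ estimation ($n_c=n_s$, $g\ge a$).

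| Hölder orders of $(d,m)$ | (1, 0) | (2, 0) | (4, 0) | (2, 2) |
|---|---|---|---|---|
| Fixed $\sigma>0$ | 2 | 4 | 8 | 8 |
| Exact weights | 3 | 6 | 12 | 10 |

Exact weights also reduce the cohort size that is needed. With four covariates, Lipschitz weights and an arbitrary bounded outcome, (3.2) requires $n_c\gtrsim n_s^{3/2}$ in place of $n_c\gtrsim n_s^2$.

The gain survives without a parametric PS model. The two factors of the participation rate then have different thresholds.

**Theorem 2.** *Assume C1, C2 and C3′, with $n_c=n_s=n$, $\sigma=0$ and $g\ge a$. Then $R=O(n^{-1/2})$ if and only if*

$$2(a+b)(1+2a)\ge1\quad\text{and}\quad \lambda+b\ge1/2$$

*(proof in Appendices A.3 and A.5).*

# 4 RESIDUAL KERNEL WEIGHTING

The residual kernel weighting (KW.R) method first predicts the survey weights. It then passes only the prediction residuals to cohort members in the same small cell. With $K$ cells there are about $n_cn_s/K$ matched pairs, and each residual has mean square of order $\tau^2$. The variance is therefore of order $K\tau^2/(n_cn_s)$, while the bias is of order $K^{-s}$. Balancing the two gives $\rho$.

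## 4.1 Pilot Estimators

Fix an integer $\nu$ at least as large as all the Hölder orders. Let $\phi$ be an orthonormal basis, with first element 1, for the polynomials of degree at most $\nu$ on the unit cube. For a dyadic cube $I$ of volume $|I|$, let $\phi_I$ be $\phi$ composed with the affine map from $I$ to the unit cube, and zero outside $I$. Let $L'$ be a known constant with $1/L'\le f,f_c\le L'$. A *resolution* $N$ is a power of $2^k$ that does not exceed the size $n$ of the sample being used.

*Local fit.* Call $I$ good if the eigenvalues of $\Gamma_I=(n|I|)^{-1}\sum_i\phi_I(X_i)\phi_I(X_i)^T$ lie in $[1/(2L'),2L']$. Starting from the unit cube, split a cube whenever its volume exceeds $1/N$ and all its children are good. Fit a polynomial by least squares on each leaf. If the unit cube is not good, return zero.

*Projection density estimate.* On each dyadic cube $I$ of volume $1/N$, use $(n|I|)^{-1}\sum_i\phi_I(x)^T\phi_I(X_i)$.

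*PS fit.* Under C3, use $\exp(\hat\theta^Tz)$. Here $\hat\theta$ minimizes, over $|t|\le L$, the cohort mean of $e^{t^Tz}$ minus the unweighted survey mean of $t^Tz$.

Split each sample into seven equal folds, discarding at most six units. Under C3, proceed as follows.

- Fold 1 gives local fits $\hat d$ and $\hat m$, at resolutions $N_s$ and $N_c$.
- Fold 2 gives the PS fit $\hat r$.
- Fold 4 gives $\tilde f$. This is the product of that fold's PS fit and its projection estimate of $f_c$ at a resolution of order $\sqrt{n_c}$, truncated to $[1/L,L]$.
- Fold 5 gives $\hat f$ in the same way, at resolution $N_c$ and without truncation.

Under C3′, with $n_c=n_s=n$, we obtain $\tilde f$ and $\hat f$ directly as projection estimates from the survey folds, with the same resolutions and truncation. To estimate $r$, pair the units in folds 2 and 3 and keep one member of each pair by a fair coin. Cohort membership among the retained units has regression function $\pi=1/(1+r)$. Let $\tilde\pi$ be its local fit from fold 2 at a resolution of order $\sqrt n$, truncated to $[1/(1+L),1]$. Let $\hat\pi$ be its local fit from fold 3 at a resolution of order $n$. Set $\hat r=2/\tilde\pi-\hat\pi/\tilde\pi^2-1$.

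## 4.2 The KW.R Estimator

Partition the unit cube into $K\ge\max(N_s,N_c)$ equal dyadic cubes. Put $G_I(h)=|I|^{-1}\int_I\phi_I\phi_I^Th$, and define

$$T_I=2G_I(\tilde f)^{-1}-G_I(\tilde f)^{-1}G_I(\hat f)G_I(\tilde f)^{-1},\qquad \mathcal K(x,x')=\sum_I|I|^{-1}\phi_I(x)^TT_I\phi_I(x').$$

Let $\mathbb P_s$ and $\mathbb P_c$ denote averages over fold 6 of the survey and the cohort. Define

$$\hat d^+(x')=\hat d(x')+\mathbb P_s\big[\{D-\hat d(X)\}\mathcal K(X,x')\big],$$

$$\hat\Psi=\mathbb P_s\{D\hat m(X)\}+\mathbb P_c\big[\hat r(X')\hat d^+(X')\{Y-\hat m(X')\}\big]. \tag{4.1}$$

The estimator $\hat\mu^{KW.R}$ is the average of $\hat\Psi$ over the seven cyclic rotations of the folds, divided by the mean survey weight $\bar D$. Under C3 and for deterministic $K$, it has the form

$$\hat\mu=\frac{\sum_{i,j}A_{ij}D_jY_i}{\sum_jD_j}, \tag{4.2}$$

where the $A_{ij}$ depend only on the covariates. The original matching methods have the same form. One set of pseudo-weights thus serves all outcomes.

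For Theorems 1 and 2, take $N_s\asymp n_s$, $N_c\asymp n_c$ and $K\asymp\max(n_c,K_0)$, where

$$K_0=(n_cn_s/\tau^2)^{1/(2s+1)}.$$

## 4.3 Data-Driven Tuning and Variance Estimation

For exact weights, the tuning needs no knowledge of $a$, $b$ or $g$ beyond the bound $\nu$. Take $N_s\asymp n_s/\log n_s$ and $N_c\asymp n_c/\log n_s$. Let $\hat\tau^2$ be $n_s^{-1}$ plus the mean of $\{D-\hat d(X)\}^2$ over fold 7. Let $K$ be the smallest power of $2^k$ that is at least $\max(N_s,N_c,N_c/\hat\tau^2)$. Define

$$V=\frac1{(ED)^2}\left[\frac{E\{D^2(m-\mu)^2\}}{n_s}+\frac{E\{r^2d^2(Y-m)^2\}}{n_c}\right],$$

where the two expectations in brackets refer to the survey and the cohort. Let $\hat V$ be its sample analogue, with $\hat\mu^{KW.R}$ in place of $\mu$ and each unit evaluated at the pilots of the rotation in which it lies in fold 6.

**Theorem 3.** *Fix a distribution satisfying C1–C3 with $\sigma=0$ and $g\ge a>0$. Suppose that $n_c\ge\max(n_s,n_s^{1/(2s)-2a+\varepsilon})$ for some $\varepsilon>0$, and that $\liminf n_sV>0$. With the tuning above,*

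$$(\hat\mu^{KW.R}-\mu)/\hat V^{1/2}\to N(0,1)$$

*in distribution (proof in Appendix A.3).*

Here $V$ is the asymptotic variance of the doubly robust estimator (Chen, Li and Wu, 2020) that is given the true participation rates and the true outcome regression.

# 5 LIMITS OF DIAGNOSTICS AND OF MATCHING

**Theorem 4.** *Assume C1–C3.*

*(i) Suppose that $\rho>2n_s^{-1/2}$. For every $\varepsilon>0$ there is $c>0$ with the following property. Every level-$\alpha$ test of the SEA has power at most $\alpha+\varepsilon$ at some distribution in the model for which $r=1$ and $|\mu-EY|\ge c\rho$.*

*(ii) Every estimator of the form (4.2), with nonnegative $A_{ij}$ that depend only on the covariates, has maximal root mean squared error $\gtrsim(n_cn_s)^{-s/(2s+1)}$. This holds even if $\sigma=0$.*

*(iii) Let $n_c=n_s=n$ and $\sigma=0$. For every integer $J\ge2$ with $g(J-1)<1/2$,*

$$R\gtrsim n^{-\{s+g(J-1)\}(1+1/J)}$$

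*(proof in Appendices A.4 and A.5).*

When $r=1$, matching on the true PS estimates the cohort mean $EY$. Part (i) therefore says that a matching bias of order $\rho$ can escape every diagnostic.

Part (ii) covers subclassification, sample matching and KW with a nonnegative kernel. It allows any score computed without the survey weights, including the full covariate vector. None of these methods can exploit exact weights.

Part (iii) shows that some smoothness of the density is necessary. If $s<1/2$, root-$n$ estimation fails for all sufficiently small $g$. Rough designs are known to slow estimation in problems with noisy observations; see Hou and Li (2026), Aronow and Lopatto (2026), and the review in arXiv:2612.45279. Our proof uses the general device of moment matching, adapted to exact weights.

# 6 DISCUSSION

Under a correct unweighted PS model and a smooth covariate density, the cost of dropping the SEA is the term $\rho$. It depends on the weights through their smoothness and their unpredictable part $\tau$. Recording the survey's design variables in the cohort can therefore improve the rate of convergence, provided that the weights remain smooth in the enlarged covariate vector. The usual first-order variance $V$ does not reveal this benefit.

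Several questions remain. When $s<1/2$ and $g<g_0$, the bounds in (3.1) need not agree, although Corollary 1 settles root-$n$ estimability whenever $g\ge a$. We do not claim that $V$ is the efficiency bound under C3. Clustered designs and weights calibrated to the realized sample are outside our model. Finally, KW.R pseudo-weights can be negative, and we have not studied their finite-sample behavior.

**REFERENCE**

Anonymous listing (2027). Extrapolation beyond overlap: Minimax risk and model sensitivity. arXiv:2612.45279 (cited by title).

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, **4**, 3–18.

Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

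Chen, Y., Li, P., and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, **115**, 2011–2021.

Elliott, M. R., and Valliant, R. (2017). Inference for nonprobability samples. *Statistical Science*, **32**, 249–264.

Holzmann, H., and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Lee, S., and Valliant, R. (2009). Estimation for volunteer panel web surveys using propensity score adjustment and calibration adjustment. *Sociological Methods & Research*, **37**, 319–343.

Li, Y. (2024). Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples. *Survey Methodology*, **50**(1).

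Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K., and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rafei, A., Flannagan, C. A. C., and Elliott, M. R. (2020). Big data for finite population inference. *Journal of Survey Statistics and Methodology*, **8**, 148–180.

Rivers, D. (2007). Sampling for web surveys. *Joint Statistical Meetings*.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, **45**, 1951–1987.

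Savitsky, T. D., et al. (2022). Methods for combining probability and nonprobability samples under unknown overlaps. arXiv:2208.14541.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, 595–620.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv preprint, November 2020.

# APPENDIX

For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm. For matrices it is the operator norm. By Taylor's theorem, a function in $\mathcal H^t$ is uniformly within $C|I|^t$ of a polynomial of degree at most $\nu$ on any cube $I$.

## A.1 Properties of the Pilot Estimators

**Lemma 1.** *Consider the local fit $\hat h$ at resolution $N$ from $n$ observations with design density in $[1/L',L']$. Suppose that the responses are bounded, their conditional variance is at most $\varsigma^2$, and their regression function $h$ has bounded $\mathcal H^t$ norm. Write $h-\hat h=e_0+e_1$, where $e_0$ is the conditional mean given the covariates. Then $e_0$ and $e_1$ are uniformly bounded. Moreover, for every $x$ and every $w\in L^2$,*

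$$Ee_0(x)^4\lesssim N^{-4t},\quad Ee_1(x)^2\lesssim\frac{\varsigma^2N}{n},\quad Ee_1(x)^4\lesssim\frac{N^2}{n^2},\quad E\Big(\int e_1w\Big)^2\lesssim\frac{\varsigma^2\|w\|^2}{n}.$$

*For fixed $h$, $E\|h-\hat h\|^2\to0$ if $N\to\infty$ and $N/n\to0$, even when $t=0$.*

*Proof.* On a good leaf $I$, response $i$ has coefficient $\ell_i(x)=(n|I|)^{-1}\phi_I(x)^T\Gamma_I^{-1}\phi_I(X_i)$. The first diagonal entry of $\Gamma_I$ shows that $I$ contains at most $2L'n|I|$ observations. Hence

$$\sum_i|\ell_i(x)|\lesssim1,\qquad\sum_i\ell_i(x)^2\lesssim N/n,\qquad\int|\ell_i|\lesssim1/n. \tag{A.1}$$

These bounds also hold when the fit is zero. They give boundedness and the two pointwise bounds for $e_1$. The Cauchy–Schwarz inequality gives

$$\sum_i\Big(\int\ell_iw\Big)^2\le\sum_i\int|\ell_i|\int|\ell_i|w^2\lesssim\|w\|^2/n,$$

which proves the last bound.

Least squares reproduces polynomials, so $|e_0(x)|\lesssim|I(x)|^t$, where $I(x)$ is the leaf containing $x$. By Bernstein's inequality applied to the entries of $\Gamma_I$, a given cube is not good with probability at most $Ce^{-cn|I|}$. Thus $P(|I(x)|=y)\le Ce^{-cny}$ for each dyadic volume $y>1/N$. Summing over $y$ gives the bound for $e_0$.

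Finally, (A.1) gives $E\|\sum_i\ell_ih(X_i)\|^2\lesssim\|h\|^2$ for every $h\in L^2$. Approximating $h$ in $L^2$ by smooth functions proves the last assertion, as in Stone (1977). ∎

Call a random function *$\delta$-small* if it can be written as $e_0+e_1$ with

$$\sup_xEe_0(x)^2\lesssim\delta^2,\qquad\sup_xEe_1(x)^2\lesssim1,\qquad E\Big(\int e_1w\Big)^2\lesssim\|w\|^2/n_s\quad(w\in L^2).$$

By conditioning, the last bound extends to random $w$ independent of $e_1$, with $E\|w\|^2$ on the right.

**Lemma 2.** *Put $\delta_f=N_c^{-g}+n_s^{-1/2}$. Then $\hat f-f$ is $\delta_f$-small and $\sup_xE(\tilde f-f)^4\lesssim\delta_f^2$. Also $\hat r-r$ is $\delta_r$-small. Under C3, $\delta_r=n_s^{-1/2}$ and $E\|\hat r-r\|_\infty^4\lesssim n_s^{-2}$. Under C3′, $\delta_r=n^{-\lambda}+n^{-1/2}$.*

*Proof.* Under C3, the gradient at $\theta$ of the criterion defining $\hat\theta$ is a sum of two bounded sample averages with total mean zero. The Hessian is uniformly bounded below, except on an event of exponentially small probability. Strong convexity therefore gives $E|\hat\theta-\theta|^4\lesssim n_s^{-2}$, and hence the claims for $\hat r$.

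Let $\hat F$ be a projection estimate at resolution $N$ of a density with bounded $\mathcal H^g$ norm. Its bias is $O(N^{-g})$. It is an average of $n$ terms of size $O(N)$, each nonzero with probability $O(1/N)$, so its fourth central moment is $O(N^2/n^2)$. Also, $\int\hat Fw$ is the sample mean of the $L^2$ projection of $w$, so its variance is $O(\|w\|^2/n)$. This proves the claims for $\tilde f$ and $\hat f$ under C3′.

Under C3, $f_c$ has bounded $\mathcal H^g$ norm. If $\check r$ is the PS fit from the same fold, then

$$\check r\hat F-f=\{(\check r-r)\hat F+r(E\hat F-f_c)\}+r(\hat F-E\hat F).$$

Take the term in braces as $e_0$, and apply the Cauchy–Schwarz inequality to its first part. This proves the claim for $\hat f$. The claim for $\tilde f$ follows from the fourth-moment bounds with $N\asymp\sqrt{n_c}$, since $\check r$ is bounded and truncation reduces the error.

Under C3′,

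$$\hat r-r=-\frac{(\tilde\pi-\pi)^2}{\pi\tilde\pi^2}+\frac{\pi-\hat\pi}{\tilde\pi^2}.$$

Lemma 1 gives $E(\tilde\pi-\pi)^4\lesssim n^{-2\lambda}+n^{-1}$. Take as $e_1$ the noise part of $\pi-\hat\pi$ divided by $\tilde\pi^2$, and apply Lemma 1 again. ∎

## A.2 Expansion of the KW.R Estimator

Decompose $u=d-\hat d=u_0+u_1$ and $v=m-\hat m=v_0+v_1$ as in Lemma 1. Let $\mathcal D$ denote survey folds 1 and 7, and put

$$Z=\mathbb P_s(Dm)-\Psi+\mathbb P_c\{rd(Y-m)\}.$$

**Lemma 3.** *Suppose that $K$ is deterministic, or that $\sigma=0$ and $K$ is a function of $\mathcal D$. Then $\hat\Psi-\Psi=Z+\Xi_1+\Xi_2$, where $E\Xi_1^2\lesssim\sigma^2/n_s$ and*

$$E(\Xi_2^2\mid\mathcal D)\lesssim K^{-2s}+\frac{K(\sigma^2+\|u\|^2)}{n_cn_s}+\delta_f^2N_c^{-2b}\|u_0\|^2+\delta_r^2E\|v_0\|^2+\frac{\eta}{n_s}. \tag{A.2}$$

*Here $\eta=\|u\|^2+\|u_0\|^2+E\|v\|^2+E\|\hat r-r\|^2+\delta_r^2$.*

*Proof.* Write $[h]_I=|I|^{-1}\int_I\phi_Ihf$, so that $|[h]_I|^2\lesssim|I|^{-1}\int_Ih^2$. Put $G=G_I(f)$, $\tilde G=G_I(\tilde f)$ and $S_I=T_I-G^{-1}$. The eigenvalues of $G$ and $\tilde G$ lie in $[1/L,L]$. Decompose $\hat f-f=e_0'+e_1'$ as in Lemma 2. Direct multiplication gives $S_I=S_{0,I}+S_{1,I}$, where

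$$S_{0,I}=-\tilde G^{-1}\{(\tilde G-G)G^{-1}(\tilde G-G)+G_I(e_0')\}\tilde G^{-1},\qquad S_{1,I}=-\tilde G^{-1}G_I(e_1')\tilde G^{-1}.$$

Thus $E\|S_{0,I}\|^2\lesssim\delta_f^2$ and $E\|S_I\|^2+E\|T_I\|^2\lesssim1$.

Given $\mathcal D$, the objects $\hat m$, $\hat r$, $\tilde f$, $\hat f$ and fold 6 are independent. Except for $\Xi_1$, all second moments below are conditional on $\mathcal D$.

*Conditional bias.* Let $\Pi$ be the $L^2(f)$ projection onto piecewise polynomials on the $K$ cubes. It fixes $\hat d$ and $\hat m$. Given the pilots, the mean of $\hat d^+$ on $I$ is

$$d^+=\hat d+\phi_I^TT_I[u]_I=\Pi d+\phi_I^TS_I[u]_I,$$

and $\sup_xE\,d^+(x)^2\lesssim1$. Define $\Lambda(u,S,v)=\sum_I|I|\,[v]_I^TS_I[u]_I$. Then the mean of $\hat\Psi-\Psi$ given the pilots is

$$-\int(d-\Pi d)(m-\Pi m)f+\Lambda(u,S,v)+\int(\hat r-r)d^+vf_c. \tag{A.3}$$

The first term is $O(K^{-s})$. Split the second as

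$$\Lambda(u_1,S,v)+\Lambda(u_0,S,v_1)+\Lambda(u_0,S_1,v_0)+\Lambda(u_0,S_0,v_0).$$

These four parts are bounded as follows.

1. Let $\Xi_1=\Lambda(u_1,S,v)$. It vanishes if $\sigma=0$. Otherwise it equals $\int u_1w$, where $w$ is independent of $u_1$ and $E\|w\|^2\lesssim1$. Lemma 1 gives $E\Xi_1^2\lesssim\sigma^2/n_s$.
2. The second part equals $\int v_1w$, where $w$ is independent of $v_1$ and $E\|w\|^2\lesssim\|u_0\|^2$. Its second moment is $\lesssim\|u_0\|^2/n_c$.
3. The third part equals $\int e_1'w$, where $w$ is independent of $\hat f$ and $|w|\lesssim|[u_0]_I|$ on $I$. Its second moment is $\lesssim\|u_0\|^2/n_s$.
4. Since $\sum_I|I|=1$, Jensen's inequality and independence bound the second moment of the fourth part by a multiple of $\|u_0\|^2\delta_f^2N_c^{-2b}$.

For the last term of (A.3), write $\hat r-r=e_0+e_1$ as in Lemma 2, so that

$$(\hat r-r)v=e_1v+e_0v_1+e_0v_0.$$

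The three resulting integrals have second moments of order at most $E\|v\|^2/n_s$, $\delta_r^2/n_c$ and $\delta_r^2E\|v_0\|^2$.

*Fluctuation.* Write

$$\hat\Psi=\mathbb P_s(D\hat m)+\mathbb P_c\{\hat r\hat d(Y-\hat m)\}+\mathbb P_s\mathbb P_cQ,$$

where $Q=\{D-\hat d(X)\}\mathcal K(X,X')\hat r(X')\{Y-\hat m(X')\}$. After centering given the pilots, the first two terms differ from $Z$ by a quantity with second moment $\lesssim\eta/n_s$. This uses the boundedness of $\hat d$ and $\hat m$.

By the Hoeffding decomposition, the expected variance of the last term given the pilots is at most a multiple of

$$EQ_s^2/n_s+EQ_c^2/n_c+EQ^2/(n_sn_c).$$

Here $Q_s$ and $Q_c$ are the means of $Q$ over the cohort unit and the survey unit, respectively:

$$Q_s=(D-\hat d)\,\phi_I(X)^TT_I\,|I|^{-1}\!\int_I\phi_I\hat rvf_c\quad(X\in I),\qquad Q_c=(d^+-\hat d)\,\hat r\,(Y-\hat m).$$

Independence gives $EQ_s^2\lesssim E\|v\|^2$ and $EQ_c^2\lesssim\|u\|^2$. Finally,

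$$EQ^2\lesssim\sum_I|I|^{-1}\int_I(\sigma^2+u^2)=K(\sigma^2+\|u\|^2).$$

Collecting these bounds proves (A.2). ∎

## A.3 Upper Bounds, Corollary 1 and Theorem 3

Let $\bar\Psi$ be the average of $\hat\Psi$ over rotations. Then

$$\hat\mu^{KW.R}-\mu=\{\bar\Psi-\Psi-\mu(\bar D-ED)\}/\bar D,\qquad \bar D\ge1/L. \tag{A.4}$$

It therefore suffices to bound the error of a single rotation.

*Upper bound in Theorem 1.* Lemma 1 gives $E\|u\|^2\lesssim\tau^2$ and $E\|u_0\|^2\lesssim n_s^{-2a}$. Also,

$$K_0^{-2s}=K_0\tau^2/(n_cn_s)=\rho^2. \tag{A.5}$$

With $K\asymp\max(n_c,K_0)$, Lemma 3 yields the upper bound in (3.1).

If $s\ge1/2$, the last term of (3.1) is at most $n_s^{-1/2}$. If $s<1/2$, then $g_0<1/4$. Since $b+g_0=(b+s)/(2s+1)$ and $n_c\ge n_s$, the condition $g\ge g_0$ implies

$$n_s^{-a}n_c^{-b-g}\le(n_cn_s^{1+2a})^{-s/(2s+1)}\le\rho .$$

When $b=0$, we have $g_0=a/(1+2a)\le a$.

*Corollary 1.* Condition (3.2) is equivalent to $\rho\lesssim n_s^{-1/2}$, so the lower bound in (3.1) shows that it is necessary. For sufficiency, the case $s>1/2$ is immediate. If $s\le1/2$ and $g\ge a$, then (3.2) gives

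$$n_s^{-a}n_c^{-b-g}\le(n_cn_s^{2a})^{-s}\lesssim n_s^{-1/2}. \tag{A.6}$$

*Sufficiency in Theorem 2.* The same argument applies. The only additional term is $\delta_r^2E\|v_0\|^2\lesssim n^{-2(\lambda+b)}+n^{-1}$.

*Theorem 3.* Put $t^2=\int u^2f$. Given $\hat d$, the fold-7 mean of $u^2$ has expectation $t^2$ and variance $O(t^2/n_s)$. Chebyshev's inequality gives $\|u\|^2=O_p(\hat\tau^2)$, and Lemma 1 gives $\hat\tau^2=O_p(N_s^{-2a}+n_s^{-1})$. Since $\hat\tau$ is bounded, $K\asymp N_c/\hat\tau^2$.

The second term of (A.2) is therefore $O_p\{N_c/(n_cn_s)\}=o_p(1/n_s)$. If $s>1/2$, the first and third terms are $o_p(1/n_s)$ because $K\ge N_c$ and $g\ge a$. If $s\le1/2$, the argument for (A.6) shows that they are

$$O_p\{(N_cN_s^{2a})^{-2s}\}+o_p(1/n_s)=o_p(1/n_s),$$

by the assumption on $n_c$. Lemmas 1 and 2 give $E\|v_0\|^2\le E\|v\|^2\to0$ and $\eta=o_p(1)$, which handles the remaining terms.

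Thus $\hat\Psi-\Psi=Z+o_p(n_s^{-1/2})$. After averaging over rotations, (A.4) becomes

$$\hat\mu^{KW.R}-\mu=\frac1{ED}\left[\frac1{n_s}\sum_jD_j\{m(X_j)-\mu\}+\frac1{n_c}\sum_i(rd)(X_i')\{Y_i-m(X_i')\}\right]+o_p(n_s^{-1/2}).$$

The summands are independent, centered and bounded, so the central limit theorem applies. The summands of $\hat V$ are bounded, and the pilots $\hat d$, $\hat m$ and $\hat r$ converge in $L^2$. Hence $n_s(\hat V-V)\to0$ in probability. ∎

## A.4 Lower Bound in Theorem 1 and Proof of Theorem 4(i)

We use the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and $H$ bounds the total variation distance. We also use the standard testing bound. Suppose that two priors give data distributions within total variation $1/2$, and that each puts probability at least $0.9$ on its own side of a gap of length $\Delta$ for $\mu$. Then $R\gtrsim\Delta$. In all constructions, $Y\in\{-1,1\}$.

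For the term $n_s^{-1/2}$, take $f_c=1$, $D=1$, $m=x_1/2$ and $f\propto e^{tx_1}$. Compare $t=0$ with $t=cn_s^{-1/2}$. The squared Hellinger distance is $O(c^2)$, and the means differ by order $cn_s^{-1/2}$.

It remains to treat $\rho>2n_s^{-1/2}$. In this case (A.5) implies $K_0>n_s$ and $s<1/2$. We take $f=f_c=1$, which belongs to the one-parameter family just used.

*Step 1: the priors.* Let $N$ be the largest power of $2^k$ not exceeding $n_s$, and let $K$ be the smallest power of $2^k$ that is at least $K_0$. Call the dyadic cubes of volume $1/K$ *cells*. Define

$$B(x)=\prod_{l=1}^k\{(x_l+1)(2-x_l)/2\}_+^{\nu+2}.$$

Choose a nonzero smooth function $\psi$ with $|\psi|\le1$, compactly supported in the open unit cube, and orthogonal to all polynomials of degree at most $2\nu+4$ in $x_1$. A scaled high-order $x_1$-derivative of a bump function has these properties.

Subscripts denote affine rescaling to a cube. Thus $B_F\ge1$ on $F$, and $B_F$ vanishes outside the concentric triple $3F$. If $F$ is dyadic and $|F|\ge1/K$, then $B_F$ is a polynomial on each cell. Consequently $\int B_F\psi_I=0$ for every cell $I$.

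Fix $a'\in(a,1/2)$. Let $\mathcal F$ contain all dyadic cubes with $1/K\le|F|\le1/N$. Put

$$W=\sum_{F\in\mathcal F}\epsilon_F\omega_FB_F,\qquad\epsilon_F=c_0N^{-a}(N|F|)^{a'},$$

where the $\omega_F$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The triples at each level have bounded overlap. The level of volume $y$ therefore has $\mathcal H^a$ norm $\lesssim c_0(Ny)^{a'-a}$, and these norms sum to $O(c_0)$.

Let $\xi_I$ be independent uniform signs indexed by the cells. Set

$$d=1+W+c_0K^{-a}\sum_I\xi_I\psi_I,\qquad m=c_1K^{-b}\sum_I\kappa_I\xi_I\psi_I,\qquad D_j=d(X_j)+c_0\sigma\omega_j',$$

where the $\omega_j'$ are further independent copies of $\omega_F$. For small $c_0$ and $c_1$, conditions C1–C3 hold.

Under the null prior, $\kappa_I=1$ on half of the cells and $\kappa_I=-1$ on the rest. Under the alternative prior, all $\kappa_I=1$. In both cases $\int m=\int Wm=0$. Every null distribution therefore satisfies the SEA and has $\mu=0$. Every alternative has $EY=0$ and

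$$\mu=c_0c_1K^{-s}\|\psi\|^2\Big/\int d\ \gtrsim\ c_1\rho.$$

*Step 2: independent noise for each survey unit.* Let $F_j$ be the largest cube in $\mathcal F$ that contains $X_j$ and whose triple contains no other survey covariate, if such a cube exists. Distinct units have distinct cubes.

Reveal all covariates and every $\omega_F$ with $F\notin\{F_j\}$. This information has the same law under both priors. Given it, $D_j$ equals a known constant plus

$$\epsilon_{F_j}B_{F_j}(X_j)\,\omega_{F_j}+c_0\sigma\omega_j'+c_0K^{-a}\xi_I\psi_I(X_j),\qquad X_j\in I,$$

where the first term is absent if $F_j$ does not exist. The noise terms are independent across units. Hence the observations in different cells are conditionally independent.

Let $h_j$ be the squared Hellinger distance between the two conditional laws of $D_j$ for $\xi_I=\pm1$. The square root of the density of $\omega_F$ is Lipschitz and compactly supported, so a shift by $t$ has squared Hellinger distance $O(t^2)$. Adding independent noise cannot increase this distance. Therefore

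$$h_j\lesssim K^{-2a}/\sigma^2,\qquad\text{and}\qquad h_j\lesssim(N/K)^{2a}(N|F_j|)^{-2a'}\ \text{ if }F_j\text{ exists}.$$

If $|F_j|=y<1/N$, then the triple of its parent contains another survey covariate. A union bound gives $P(|F_j|=y)\lesssim Ny$, and this is trivially true for $y=1/N$. Similarly, $F_j$ fails to exist with probability $\lesssim N/K$. Since $2a'<1$,

$$Eh_j\lesssim(N/K)^{2a}\sum_y(Ny)^{1-2a'}+N/K\lesssim(N/K)^{2a}.$$

Combining this with the bound involving $\sigma$ gives

$$Eh_j\lesssim K^{-2a}/\tau^2. \tag{A.7}$$

*Step 3: comparison within a cell.* Let $p_\pm$ be the conditional densities of the survey weights in a cell when $\xi_I=\pm1$. Let $q_\pm$ be those of its outcomes when $\kappa_I\xi_I=\pm1$. The two possible laws of the cell are

$$(p_+q_++p_-q_-)/2\qquad\text{and}\qquad(p_+q_-+p_-q_+)/2.$$

Their squared Hellinger distance is at most the integral of their squared difference divided by their sum. This equals

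$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\int\frac{(q_+-q_-)^2}{q_++q_-}\ \le\ 2H^2(p_+,p_-)H^2(q_+,q_-).$$

Now $H^2(p_+,p_-)\le\sum_{j:X_j\in I}h_j$. Also $H^2(q_+,q_-)\lesssim c_1^2K^{-2b}M_I$, where $M_I$ is the number of cohort units in $I$. This count is independent of the survey and has mean $n_c/K$.

Sum over cells, average over the revealed information and apply (A.7). The squared Hellinger distance between the two mixtures is

$$\lesssim c_1^2\,\frac{n_cn_s}{\tau^2K^{2s+1}}\le c_1^2 .$$

A small $c_1$ makes the total variation distance less than any prescribed $\varepsilon$. This proves the lower bound in (3.1) and Theorem 4(i). ∎

## A.5 Remaining Lower Bounds

We retain $\psi$ and the notation for cells, and choose $K$ anew in each proof.

*Necessity in Theorem 2.* The priors in Appendix A.4 have $r=1$, so $2s(1+2a)\ge1$ is necessary. For the second condition we adapt Robins et al. (2009). Suppose that $t=\lambda+b<1/2$, and take $K\ge n$ with $K\asymp n^{2/(1+2t)}$. Put $\epsilon=cK^{-\lambda}$ and $\epsilon'=cK^{-b}$, with $c$ small. Set

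$$f=D=1,\qquad f_c=1+\epsilon\sum_I\xi_I\psi_I,\qquad mf_c=\pm\epsilon'\sum_I\xi_I\psi_I .$$

Then C1, C2 and C3′ hold. Since $\int\psi_I=0$,

$$\mu=\mp\epsilon\epsilon'\sum_I\int\frac{\psi_I^2}{1+\epsilon\xi_I\psi_I},$$

so the two priors are separated by order $K^{-t}$.

Every cell has cohort probability $1/K$, and we condition on the allocation of units to cells. A cell with $M$ cohort units has likelihood, relative to the uniform law,

$$E_\xi\prod_{i=1}^M\{1+\xi\psi_I(X_i')(\epsilon\pm Y_i\epsilon')\}\ge2^{-M}.$$

Only monomials that are odd in both $\epsilon$ and $\epsilon'$ differ between the priors. The difference is therefore at most $2\cdot3^M\epsilon\epsilon'1\{M\ge2\}$. Since $K\ge n$, we have $E[18^M1\{M\ge2\}]\lesssim(n/K)^2$. The total squared Hellinger distance is thus $\lesssim n^2(\epsilon\epsilon')^2/K\lesssim c^4$. It follows that $R\gtrsim n^{-2t/(1+2t)}$, which is of larger order than $n^{-1/2}$. ∎

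*Theorem 4(ii).* Let $R_+$ be the maximal error of the estimator, which we may assume finite. Take $f=f_c=1$ and put $w_i=n_s^{-1}\sum_jA_{ij}$. The case $D=1$, $m=0$ gives $E\sum_iw_i^2\le R_+^2$.

A given cohort unit shares its cell with a survey unit with probability at most $n_s/K$. Nonnegativity and the Cauchy–Schwarz inequality give

$$E\,n_s^{-1}\sum_{i,j}A_{ij}1\{X_i',X_j\text{ share a cell}\}\le R_+(n_cn_s/K)^{1/2}.$$

Now take exact weights $d=1+cK^{-a}\sum_I\xi_I\psi_I$, and take $m=cK^{-b}\sum_I\xi_I\psi_I$. Then $E\bar D=1$ and $\mu=c^2K^{-s}\|\psi\|^2$. The average of $d(X_j)m(X_i')$ over $\xi$ vanishes for units in different cells and is at most $c^2K^{-s}$ otherwise. Hence

$$LR_+\ge E_\xi E\{\bar D(\mu-\hat\mu)\}\ge c^2K^{-s}\big\{\|\psi\|^2-R_+(n_cn_s/K)^{1/2}\big\}.$$

Choosing $K\asymp(n_cn_s)^{1/(2s+1)}$ gives $R_+\gtrsim K^{-s}$. ∎

*Theorem 4(iii).* Take $K\asymp n^{1+1/J}$ with a large constant, and put $\delta=cK^{-g}$. Choose a smooth function $\chi$, compactly supported in the open unit cube, with $\int\chi=0$ and $\chi=1$ on the support of $\psi$.

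Independently in each cell, draw $t_I\sim\mathrm{Binomial}(J-1,1/2)$. Given $t_I=t$, draw signs $(\xi_I,\zeta_I)$ with probabilities

$$\{1\pm h(t)\xi\zeta\}/4,\qquad h(t)=(-1)^t/(1+\delta t)^2 .$$

The choice of $\pm$ defines the two priors. Use exact weights and set

$$f=f_c=1+\delta\sum_It_I\chi_I,\qquad d=1+cK^{-a}\sum_I\xi_I\psi_I,\qquad m=cK^{-b}\sum_I\zeta_I\psi_I .$$

For small $c$, conditions C1–C3 hold. Every cell has probability $1/K$, so we may again condition on the allocation of units to cells.

Consider a cell with at most $J$ units in total, at positions $x_l$. Let $P_{\xi,\zeta}$ be the law of their weights and outcomes given these positions; it does not depend on $t$. The difference between the two laws of the cell is proportional to

$$E\Big[h(t)\prod_l\{1+\delta t\chi_I(x_l)\}\Big]\sum_{\xi,\zeta}\xi\zeta P_{\xi,\zeta}.$$

The sum vanishes unless the support of $\psi_I$ contains both a survey unit and a cohort unit. In that case, two factors of the product cancel the denominator of $h$. What remains is the expectation of $(-1)^t$ times a polynomial of degree at most $J-2$, which is zero.

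The mixtures can therefore differ only if some cell contains more than $J$ units. This has probability at most $K(2n/K)^{J+1}\le1/2$.

Finally, $\int df=1$ and

$$\mu=c^2\|\psi\|^2K^{-s-1}\sum_I\xi_I\zeta_I(1+\delta t_I).$$

The identity

$$E\,\frac{(-1)^t}{1+\delta t}=\frac{(J-1)!\,(\delta/2)^{J-1}}{\prod_{l=0}^{J-1}(1+l\delta)}$$

shows that the two prior means of $\mu$ have opposite signs and size $\asymp K^{-s-g(J-1)}$. The prior standard deviation is $O(K^{-s-1/2})$, which is of smaller order because $g(J-1)<1/2$. The testing bound gives $R\gtrsim K^{-s-g(J-1)}$, as claimed. ∎
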